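# A Space- and Time-Optimal Streaming Algorithm for Robust Coresets in Fixed Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $d\ge2$, we give a deterministic algorithm that maintains an ε-kernel of an insertion-only stream in $\mathbb R^d$ with $O(1/\varepsilon^{(d-1)/2})$ space and $O(1)$ worst-case time per point. The model is the real RAM with square roots and the floor function. Zarrabi-Zadeh's algorithm needs a factor $\log(1/\varepsilon)$ more space, and its update time is $O(1+\varepsilon^{-(d-3)/2}\log(1/\varepsilon))$. More generally, for any $k\ge0$ given in advance, we maintain a subset that remains an ε-kernel after any $k$ input points are removed. The space is then $O((k+1)/\varepsilon^{(d-1)/2})$, which matches the worst-case size of such a subset. The update time is still a constant, independent of both $k$ and $\varepsilon$.

## 1 Introduction

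A coreset is a small part of a geometric data set on which an optimization problem has nearly the same answer as on the whole. For problems about extent, the standard coreset is the *ε-kernel* of Agarwal, Har-Peled, and Varadarajan [1], which preserves the width in every direction up to a factor $1-\varepsilon$. Every finite set in $\mathbb R^d$ has an ε-kernel of size $O(1/\varepsilon^{(d-1)/2})$, and this bound is tight.

In the *data stream* model the points arrive one by one, and a point that is not stored is lost. An algorithm is judged by its storage and by the time it spends on each point. For ε-kernels, earlier algorithms trade one against the other (see Table 1).

The space used in [1] depends on the stream length $n$. Chan [9] removed this dependence and achieved constant amortized update time, with space about the square of the kernel size. Agarwal and Yu [3] reached optimal space in the plane. Zarrabi-Zadeh [16] came within a factor $\log(1/\varepsilon)$ of optimal space in all fixed dimensions and asked whether this factor can be removed. His constant-time variant again needs nearly quadratic space. Arya and Chan [6] roughly halved the exponent in the update time.

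Faster static constructions followed. Chan's [10] is within a factor of about $1/\varepsilon^{3/2}$ of linear time. That of Arya, da Fonseca, and Mount [7] takes $O(n\log(1/\varepsilon)+1/\varepsilon^{(d-1)/2+\alpha})$ time for any fixed $\alpha>0$. On a buffer as large as the kernel, both bounds are still a positive power of $1/\varepsilon$ per point.

**Table 1.** Streaming algorithms for ε-kernels in $\mathbb R^d$. Earlier time bounds may be amortized.

| Algorithm | Space | Update time |
|---|---|---|
| Agarwal et al. [1] | $O(\varepsilon^{-(d-1)/2}\log^d n)$ | $O(\varepsilon^{-(d-1)})$ |
| Chan [9] | $O(\varepsilon^{-(d-1)}\log^{d-1}(1/\varepsilon))$ | $O(1)$ |
| Agarwal and Yu [3] | $O(\varepsilon^{-(d-3/2)})$ | $O(\log(1/\varepsilon))$ |
| Zarrabi-Zadeh [16] | $O(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))$ | $O(1+\varepsilon^{-(d-3)/2}\log(1/\varepsilon))$ |
| Zarrabi-Zadeh [16] | $O(\varepsilon^{-(d-3/2)}\log(1/\varepsilon))$ | $O(1)$ |
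| Arya and Chan [6] | $(1/\varepsilon)^{d/2+O(1)}$ | $(1/\varepsilon)^{d/4+O(1)}$ |
| This work | $O(\varepsilon^{-(d-1)/2})$ | $O(1)$, worst case |

Noisy data call for kernels that withstand $k$ outliers [11]. Agarwal, Har-Peled, and Yu [2] build them by peeling off $O(k)$ ordinary kernels. On a stream this means running $O(k)$ instances of an algorithm, which multiplies the bounds on both space and update time by $k$. The space obtained in this way in [16] is $O((k/\varepsilon^{(d-1)/2})\log(1/\varepsilon))$.

**Our Results.** We show that no trade-off is needed. For fixed $d$, on a real RAM with square roots and floor, we maintain under insertions an ε-kernel that tolerates the removal of any $k$ points. The space is $O((k+1)/\varepsilon^{(d-1)/2})$ and the worst-case update time is $O(1)$ (Theorem 5). The case $k=0$ answers the question in [16] and improves both algorithms of that paper at once. For larger $k$, robustness costs no extra time.

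The constant update time rests on a decomposition into small subproblems, which we call patches. They are analogues of the Macbeath regions used in [7], and we borrow the bootstrapping idea of that paper. Counting such regions through polar volumes also has precedents, for example [5]. Our regions have varying heights, each just large enough for the region to contain a grid cell, so that a point is located by a single rounding. The key estimate (Lemma 4) bounds their polar volumes over all heights with no logarithmic loss. For outliers, a coloring argument (Lemma 7) replaces peeling.

The outer algorithm follows the doubling scheme of [9, 16], including the transfer of very old points to a lower dimension. Shrinking older summaries is in the spirit of the planar algorithm of [3]. Here an aging summary lies in an ever thinner slab, and this makes the sizes summable.

## 2 Preliminaries

Fix $d\ge2$, $0<\varepsilon\le1/2$ and an integer $k\ge0$. Put
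$$\ell=d-1,\qquad r=k+1,\qquad m=1/\varepsilon^{\ell/2}.$$
Hidden constants depend only on $d$. Points carry labels, so distinct points may coincide, and no general position is assumed. We write $|\cdot|$ for cardinality or volume, $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the unit ball, and $S^\circ$ for the polar of $S$.

For $u\in\mathbb R^d$ let $\operatorname{top}(P,u)=\max_{p\in P}\langle p,u\rangle$, with $\max\emptyset=-\infty$, and let $w(P,u)=\operatorname{top}(P,u)+\operatorname{top}(P,-u)$. A nonempty $Q\subseteq P$ is an *ε-kernel* of $P$ if $w(Q,u)\ge(1-\varepsilon)w(P,u)$ for all $u$. A *fault set* is a set $F$ of at most $k$ points. The kernel $Q$ is *$k$-tolerant* if $Q\setminus F$ is an ε-kernel of $P\setminus F$ for every fault set with $P\setminus F\neq\emptyset$.

We often use the following observation. Let $L$ consist of the $r$ best elements of $A$ under some score, or of all of $A$ if $|A|\le r$. Then for every fault set $F$ and every $p\in A\setminus F$, some element of $L\setminus F$ is at least as good as $p$. The set $L$ can be found in linear time by selection.

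We work on a real RAM with square roots and floor. Floor is used for grid rounding, as in [9], and only on numbers polynomially bounded in $r/\varepsilon$. Lists hold pointers to point records. Thus repeated pointers can be removed by marking, and unused records reclaimed by copying, in linear time.

**Theorem 1 (Haussler and Welzl [12])** *There is a constant $c_d$ such that every finite multiset $A$ in $\mathbb R^d$ has a subset of at most $c_d$ points, called a net, that meets every open halfspace containing more than $|A|/4$ points of $A$.*

Call $x\in\mathbb R^d$ *deep* for $P$ if it lies in the convex hulls of $r$ disjoint subsets of $P$. Then $x\in\operatorname{conv}(P\setminus F)$ for every fault set $F$, and $x$ remains deep as $P$ grows. The next construction is essentially that of Mulzer and Werner [14].

**Lemma 1** *A deep point for a set of $2^dr$ points can be found in $O(r)$ time.*

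**Proof:** For $i=1,\dots,d$, split the current points into equal halves at a median of the $i$th coordinate, and match the halves. Replace each pair by a point of its segment whose $i$th coordinate is that median. In the end $r$ identical points remain, and they are convex combinations of disjoint subsets. □

**Items and Tables.** An *item* is a point $p=(x_p,y_p)\in\mathbb R^\ell\times\mathbb R$, viewed as the function $\phi_p(u)=\langle x_p,u\rangle-y_p$ of a *slope* $u\in\mathbb R^\ell$. It lies *over* a set $X$ if $x_p\in X$.

A *box* is a set $\Omega=\prod_{i=1}^{\ell}[-N_i,N_i]$, where the $N_i$ are positive integers with $N_i\le N_j^2$ for all $i,j$. Its set of integer points is $Z(\Omega)$, so $|Z(\Omega)|=\Theta(|\Omega|)$. Note that $2\Omega$ is also a box.

A *table* on $\Omega$ for a nonempty item set $A$ gives, for every $z\in Z(\Omega)$, an item $q\in A$ with $\phi_q(z)\ge\max_{p\in A}\phi_p(z)-1$. Its *value* at $z$ is $\phi_q(z)$.

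The *lift of $p$ at scale $s\ge1$* is the item $(x_p/s,\ (y_p+\|x_p\|^2/2)/s^2)$. We denote its function by $\tilde\phi_p$. Lifting lets integer slopes stand in for all slopes. It is a form of the nearest-neighbor method of [9, 15].

**Lemma 2** *Let $z$ be an integer point nearest to $(u+x_p)/s$. For every item $q$,*
$$\tilde\phi_q(z)-\tilde\phi_p(z)\le\frac{\phi_q(u)-\phi_p(u)}{s^2}+\frac{\ell}{8}.$$

**Proof:** Let $\xi=z-(u+x_p)/s$ and $v=(x_q-x_p)/s$. The left side equals $(\phi_q(u)-\phi_p(u))/s^2+\langle\xi,v\rangle-\|v\|^2/2$. The last two terms sum to at most $\|\xi\|^2/2\le\ell/8$. □

## 3 Patches

A *patch of size $N\ge1$* is a pair
$$X=x_0+T[-N,N]^\ell,\qquad U=u_0+T^{-\top}[-N,N]^\ell,$$
where $T$ is invertible and $\|T\|\le1$. It describes a subproblem with items over $X$ and slopes in $U$.

To *normalize* a patch, substitute $x'=T^{-1}(x-x_0)$, $u'=T^\top(u-u_0)$ and $y'=y-\langle x-x_0,u_0\rangle$. Both sets become $[-N,N]^\ell$, and all differences $\phi_q(u)-\phi_p(u)$ are preserved. A patch with matrix $T'$ in the new coordinates is a patch of the same size, with matrix $TT'$, in the old ones.

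An algorithm *offers* an item $q$ to a slope $z$ by outputting the pair $(z,q)$. We start with a brute-force method.

**Lemma 3** *Let $A$ be a set of $n$ items over $X$, where $(X,U)$ is a patch of size $N$. In $O(n+r|U|+rN^{4\ell})$ time one can offer at most $r$ distinct items of $A$ to each integer point $z\in U$, with the following guarantee. For every fault set $F$ and $p\in A\setminus F$, some item $q\notin F$ offered to $z$ has $\phi_q(z)\ge\phi_p(z)-1$.*

**Proof:** Normalize, and put grids of spacing $1/(2\ell N)$ on both cubes. In each cell of the first grid keep the $r$ items with smallest $y$. For each vertex of the second grid, list the $r$ best kept items. This takes $O(n+rN^{4\ell})$ time. Offer to $z$ the list of the vertex nearest to its normalized image. Each of the two roundings loses at most $1/2$.

We enumerate the integer points of $U$ by nested loops, finding the range of each coordinate by constant-size linear programs. Distinct visited prefixes of equal length extend to distinct integer points of $U+[-\frac12,\frac12]^\ell$. Since $\|T\|\le1$, the set $U$ contains a unit ball about its center, so there are $O(|U|)$ such points. □

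**Choosing the Regions.** Let $\Omega=\prod[-N_i,N_i]$ be a box, let $N=\max N_i$, and let $H:Z(2\Omega)\to\mathbb R$ be arbitrary. Define the convex function
$$G(x)=\max_{z\in Z(2\Omega)}\bigl(\langle x,z\rangle-H(z)\bigr).$$
We call the points of $Z(\Omega)$ *cells*. For a cell $a$, let $z_a$ attain the maximum in $G(a)$, and put
$$\psi_a(v)=G(a+v)-G(a)-\langle z_a,v\rangle+\|v\|^2.$$
This function is convex, and
$$\|v\|^2\le\psi_a(v)\le4\sum_iN_i|v_i|+\|v\|^2.\tag{1}$$
The *height* $h_a$ is the maximum of $\psi_a$ on $\{-2,2\}^\ell$, attained at a corner $v_a$. Let $K_a=\{v:\psi_a(v)\le h_a\}$ and $S_a=K_a\cap(-K_a)$. Then
$$4\ell\le h_a\le12\ell N,\qquad[-2,2]^\ell\subseteq S_a\subseteq\sqrt{h_a}\,\mathbb B.\tag{2}$$
Since $\psi_a(tv_a)\ge th_a$ for $t>1$, the corner $v_a$ is on the boundary of $S_a$. Hence there is $e_a\in S_a^\circ$ with $\langle e_a,v_a\rangle=1$.

Scan the cells in any order. When an unassigned cell $a$ is met, make it a *center* and assign to it all unassigned cells in $a+\frac14S_a$.

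**Lemma 4** *Summed over the centers, $\sum_ah_a^\ell\,|S_a^\circ|=O(|\Omega|)$.*

**Proof:** We give each center a set $Y_a$ of slopes, of volume at least a constant times $h_a^\ell|S_a^\circ|$, inside a constant multiple of $\Omega$. We then show that these sets have bounded overlap.

Let $g(x)=G(x)+\|x\|^2$. Its conjugate $g^*(z)=\max_x(\langle x,z\rangle-g(x))$ is finite and convex, and
$$\Delta(x,z):=g(x)+g^*(z)-\langle x,z\rangle\ge0.$$
Fix a center $a$ and drop the subscript for now. With $\mu=z_a+2a$ we have $\psi(v)=g(a+v)-g(a)-\langle\mu,v\rangle$.

*The slopes near $a$.* Let $\Sigma=\mu+hK^\circ$. For $z\in\Sigma$ and all $v$,
$$\langle z-\mu,v\rangle\le\max(h,\psi(v))\le h+\psi(v).\tag{3}$$
This is clear for $v\in K$. Otherwise $v=tv'$ with $t>1$ and $\psi(v')=h$, and $\langle z-\mu,v\rangle\le th\le\psi(v)$.

Apply (3) to the two vectors of length $N_i$ on the $i$th axis. By (1) and $h\le12\ell N_i^2$, we get $|z_i-\mu_i|=O(N_i)$. So $\Sigma$ lies in a constant multiple of $\Omega$.

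Inequality (3) also says that $\Delta(a,z)\le h$ on $\Sigma$. Since $\Delta(a+v,z)=\Delta(a,z)+\psi(v)-\langle z-\mu,v\rangle$,
$$\Delta(x,z)\le3h\qquad(x\in a+S,\ z\in\Sigma).\tag{4}$$

Let $c$ be the centroid of $\Sigma$. A classical property of centroids gives $c-\Sigma\subseteq\ell(\Sigma-c)$, so $\Sigma-\Sigma\subseteq(\ell+1)(\Sigma-c)$. Moreover, $hS^\circ=h\operatorname{conv}(K^\circ\cup-K^\circ)\subseteq\Sigma-\Sigma$. Therefore
$$c+3D\subseteq\Sigma,\qquad\text{where }D=\beta hS^\circ\text{ and }\beta=\frac1{3(\ell+1)}.$$
Put $C=c+D$. For $z\in C$, $y\in D$ and any $x$,
$$0\le\Delta(x,z+y)=\Delta(x,z)+\Delta(a,z+y)-\Delta(a,z)-\langle x-a,y\rangle.$$
Maximizing $\langle x-a,y\rangle$ over $y\in D$ gives
$$\beta h\,\|x-a\|_S\le\Delta(x,z)+h\qquad(z\in C),\tag{5}$$
where $\|\cdot\|_S$ is the norm with unit ball $S$.

*The set $Y$.* Let $\eta=\beta^2/(4\ell)$, $\theta=\eta/\beta$ and $y=\eta he_a\in\theta D$. Define
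$$\delta(z)=g^*(z+y)+g^*(z-y)-2g^*(z)\ge0,\qquad Y=\{z\in C:\delta(z)<\eta h\}.$$
The function $f=\Delta(a,\cdot)$ is convex and takes values in $[0,h]$ on $c+3D$. Hence $\chi(z)=f(z+y)-f(z)$ satisfies $|\chi(z)|\le\theta h$ whenever $z$ and $z+y$ lie in $c+2D$. In particular this holds on $C\cup(C-y)$.

As $f-g^*$ is affine, $\delta(z)=\chi(z)-\chi(z-y)$. Also, $C\cap(C-y)\supseteq c+(1-\theta)D$, so the symmetric difference of $C$ and $C-y$ has volume at most $2\ell\theta|C|$. Thus
$$\int_C\delta=\int_C\chi-\int_{C-y}\chi\le2\ell\theta^2h|C|=\tfrac12\eta h|C|.$$
By Markov's inequality, $|Y|\ge|C|/2=\frac12\beta^\ell h^\ell|S^\circ|$.

*Bounded overlap.* Suppose $z\in Y_a\cap Y_b$, and let $y$ and $\delta$ be those of $a$. The points $b\pm v_a$ lie in $b+S_b$ by (2). The definition of $g^*$, together with (4) for $b$, gives
$$g^*(z\pm y)\ge g^*(z)-3h_b\pm\langle b\pm v_a,y\rangle.$$
Adding the two inequalities, we obtain $\eta h_a>\delta(z)\ge2\eta h_a-6h_b$. Hence $h_a<6h_b/\eta$, and by symmetry $h_b<6h_a/\eta$.

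Now (4) for $b$ and (5) for $a$ imply $b+S_b\subseteq a+\Lambda S_a$, where $\Lambda=(18/\eta+1)/\beta$. By central symmetry, $S_b\subseteq\Lambda S_a$. The same holds with $a$ and $b$ exchanged.

Consider all centers $b$ with $z\in Y_b$, and fix one of them, $a$. They all lie in $a+\Lambda S_a$. If $b$ was chosen before $b'$, then $b'-b\notin\frac14S_b\supseteq\frac1{4\Lambda}S_a$. By comparing volumes, there are at most $(8\Lambda^2+1)^\ell$ of them. □

We now turn the regions into patches. For an item $p$ over $s\Omega$, the *cell of $p$* is the integer point nearest to $x_p/s$, with ties broken by a fixed rule.

**Lemma 5** *Let $\Omega$, $N$ and $H$ be as above, let $s\ge1$, and let $A$ be a set of $n$ items over $s\Omega$, with lifts taken at scale $s$. In $O(n+|\Omega|)$ time one can partition $A$ into a set of "wild" items and sets $A_i$ with patches $(X_i,U_i)$, such that:*

*(a) Each cell $b$ has a slope $z(b)\in Z(2\Omega)$, and an item $p$ of that cell is wild exactly when $\tilde\phi_p(z(b))>H(z(b))+1$.*

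*(b) Let $A'\subseteq A$ satisfy $\max_{q\in A'}\tilde\phi_q(z)\ge H(z)$ for all $z\in Z(2\Omega)$. If $u\in s\Omega$ and $p\in A'\cap A_i$ maximizes $\phi_p(u)$ over $A'$, then $u\in U_i$.*

*(c) The items of $A_i$ lie over $X_i$. The $i$th patch has size $st_i$, where*
$$1\le t_i=O(\sqrt N),\qquad\sum_it_i^{\ell+1}=O(|\Omega|),\qquad\sum_i|U_i|=O(|s\Omega|).$$

**Proof:** We make one patch for each center $a$. For the cells $b$ assigned to $a$, set $z(b)=z_a$. Define the wild items by (a), and let $A_a$ consist of the other items of these cells. Write $S=S_a$, $h=h_a$ and $I=[-1,1]^\ell$.

Since $I\subseteq S/2$, every unit grid cube that meets $S/2$ lies in $S$. Hence $S/2\subseteq\operatorname{conv}(S\cap\mathbb Z^\ell)$. As in [8], choose $b_1,\dots,b_\ell$ in $S\cap\mathbb Z^\ell$, each farthest from the span of its predecessors. Back-substitution shows that the $i$th coefficient of any point of $S\cap\mathbb Z^\ell$ in this basis is at most $2^{\ell-i}$ in absolute value. With $V=2^\ell[b_1\cdots b_\ell]$ and $c_0=\ell2^\ell$, we get
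$$S\subseteq VI\subseteq c_0S,\qquad\text{and so}\qquad c_0^{-1}S^\circ\subseteq V^{-\top}I\subseteq\ell S^\circ.$$
Let $t_a=2c_0\sqrt h$, and define
$$X_a=s(a+VI),\qquad U_a=s\bigl(z_a-a+t_a^2V^{-\top}I\bigr)\supseteq s\bigl(z_a-a+4hS^\circ\bigr).$$
This is a patch of size $st_a$ with matrix $V/t_a$, whose norm is at most $1$ by (2).

For (c), an item $p\in A_a$ has $x:=x_p/s\in a+\frac14S+\frac12I\subseteq a+\frac12S$, so it lies over $X_a$. We have $|U_a|=O(s^\ell h^\ell|S^\circ|)$. The body $S^\circ$ contains $h^{-1/2}\mathbb B$ and the vector $e_a$, whose length is at least $1/(2\sqrt\ell)$. So its volume is at least a constant times $h^{-(\ell-1)/2}$, which gives $t_a^{\ell+1}=O(h^\ell|S^\circ|)$. Now (c) follows from (2) and Lemma 4.

For (b), let $z\in Z(2\Omega)$ be nearest to $u/s+x$. Lemma 2 and the hypothesis on $A'$ give $H(z)\le\tilde\phi_p(z)+\ell/8$. Since $p$ is not wild, $H(z_a)\ge\tilde\phi_p(z_a)-1$. For $v\in S$, the point $x'=x+v/2$ lies in $a+S$, so
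$$\langle x',z\rangle-H(z)\le G(x')\le\langle x',z_a\rangle-H(z_a)+h.$$
Together these give $\langle v,z-z_a\rangle\le2(h+1+\ell/8)\le3h$. Thus $z\in z_a+3hS^\circ$, and $u/s\in z_a-a+3hS^\circ+S$. By (2) we have $S\subseteq hS^\circ$, so $u\in U_a$.

For the running time, we compute $G$ and its maximizers on $Z(5\ell\Omega)$ by the discrete Legendre transform [13]. It maximizes over one coordinate of $z$ at a time. On each grid line this is an upper envelope of lines with sorted slopes, evaluated at sorted points, so the total time is $O(|\Omega|)$. For each center we then find $S\cap\mathbb Z^\ell$ by scanning the integer points of $\sqrt h\,I$. By (2), all the values of $G$ needed for this are available. The scan yields $V$ and the assigned cells in $O(t_a^\ell)$ time, and these times sum to $O(|\Omega|)$. Finally, each item is placed in constant time. □

Lemma 5 can also be applied inside a patch $(X,U)$ of size $N$. Normalize, choose an integer $1\le t\le N$, and take $\Omega=[-t,t]^\ell$ and $s=N/t$. Back in the original coordinates, the new patches satisfy $\sum|U_i|=O(|U|)$.

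## 4 Fat Substreams

In this section we summarize substreams that stay in a known cube or slab, with error measured against the cube. We first compute tables, for which faults play no role. The next lemma uses bootstrapping in the manner of [7].

**Lemma 6** *Let $A$ be a set of $n\ge1$ items over $X$, where $(X,U)$ is a patch of size $N$. In $O(n+|U|+N^{\ell+1})$ time one can make offers so that every integer $z\in U$ receives some $q\in A$ with $\phi_q(z)\ge\max_{p\in A}\phi_p(z)-1$.*

**Proof:** Lemma 3 with $r=1$ achieves time $O(n+|U|+N^\gamma)$ for $\gamma=4\ell$. We show that an algorithm with exponent $\gamma\in[\ell+\frac54,4\ell]$ yields one with exponent $\gamma-\frac14$. A constant number of such steps proves the lemma.

Normalize, and let $t=\lfloor N^{1/4}\rfloor$, $\Omega=[-t,t]^\ell$ and $s=N/t$. Run the given algorithm on the lifted items and the patch $(2\Omega,2\Omega)$. Keeping the best offer for each slope gives a table on $2\Omega$ in time $O(n+t^\gamma)=O(n+N^\ell)$.

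Apply Lemma 5 with the values of this table as $H$. No item is wild. Run the given algorithm on every nonempty new patch, in the original coordinates. By (b) with $A'=A$, every integer $z\in U$ is a slope of the patch holding its best item, so it receives a suitable offer. By (c), these calls cost $O(n+|U|)$ plus a constant times
$$\sum_i(st_i)^\gamma=O\bigl(s^\gamma\,t^{(\gamma-\ell-1)/2}\,t^\ell\bigr)=O\bigl(N^\gamma t^{(\ell-\gamma-1)/2}\bigr)=O(N^{\gamma-1/4}).\qquad□$$

**Theorem 2** *A table on a box $\Omega$ for $n$ items over $\Omega$ can be computed in $O(n+|\Omega|)$ time.*

**Proof:** As in matrix searching [4], we alternate between reducing the items and reducing the slopes. Let $A$ be the item set and $N=\max N_i$. If $N<64$, use Lemma 3 with $r=1$. Otherwise let $K$ be a large constant and distinguish two cases. In both, every slope of $Z(\Omega)$ keeps the best item proposed for it.

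*Case 1: $n>K|\Omega|$.* Take $s=1$. Divide the items of each cell into groups of $8c_d$ items and a smaller remainder. Let $R$ consist of all remainders and a net of each lifted group (Theorem 1). Each net is found by brute force in constant time. Then $|R|\le n/8+8c_d|Z(\Omega)|\le n/4$.

Recursively compute a table on $2\Omega$ for the lift of $R$, and apply Lemma 5 to $A$ with its values. No item of $R$ is wild. By (a), the wild items of a group are those whose lifts lie in one open halfspace, and this halfspace misses the net. So at most $n/4$ items are wild.

If there are wild items, recursively compute a table for them on $\Omega$. Apply Lemma 6 to the nonempty patches. By (b) with $A'=A$, the best item for a slope is either wild or in a patch containing that slope, so the result is a table.

*Case 2: $n\le K|\Omega|$.* Take $s=64$, and define $\Omega'$ by
$$N_i'=\bigl\lceil\max(N_i/64,\sqrt{N/64})\bigr\rceil.$$
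It is a box, because $N_i'\le\lceil N/64\rceil\le(N_j')^2$. Moreover $\Omega\subseteq64\Omega'$. Since $1\le\sqrt{N/64}\le N_i/8$, we have $N_i'\le N_i/4$, and so $|2\Omega'|\le|\Omega|/2$.

Recursively compute a table on $2\Omega'$ for the lift of $A$. Apply Lemma 5 on $\Omega'$ with its values. No item is wild, so Lemma 6 on the nonempty patches gives a table on $\Omega$.

*Running time.* Put $v=|\Omega|$. By (c), the work outside recursive calls is at most $c(n+v)$ for a constant $c$. Let $\beta=2c(K+1)$ and $\alpha=2^{\ell+1}\beta+4c$. We prove the bound $\alpha n+\beta v$ by induction on $n$, and for equal $n$ on $v$. Case 1 costs at most $\alpha n/2+\beta(2^\ell+1)v+c(n+v)$, where $v\le n$. Case 2 costs at most $\alpha n+\beta v/2+c(n+v)$, where $n\le Kv$. Both are at most $\alpha n+\beta v$. □

**Tolerating Faults.** We need a function $H$ that is low enough to survive any $k$ faults, and high enough that few items are wild. We obtain it from $O(r)$ tables, with each item entering only one of them.

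**Lemma 7** *Let $0<\zeta<1$ be a constant, and let $A$ be a set of $n$ items over $s\Omega$. In $O(n+r|\Omega|)$ time one can partition $A$ into at most $\zeta n+O(r|\Omega|)$ wild items and sets $A_i$ with patches, so that Lemma 5(c) holds, and the conclusion of Lemma 5(b) holds for $A'=A\setminus F$ for every fault set $F$.*

**Proof:** Let $g=\lceil r/\zeta\rceil$. If $n<g$, declare all items wild. Otherwise bucket-sort the items by cell and color them cyclically with $g$ colors. Every color is used, and a cell with $n_b$ items has at most $n_b/g+1$ items of each color.

Compute a table on $2\Omega$ for each lifted color class, with values $H_1,\dots,H_g$. By Theorem 2 this takes $O(n+r|\Omega|)$ time in total. Let $H(z)$ be the $r$th largest of $H_1(z),\dots,H_g(z)$, and apply Lemma 5.

For every $z$, at least $r$ distinct items have $\tilde\phi_q(z)\ge H(z)$. So $A\setminus F$ satisfies the hypothesis of (b).

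If an item of cell $b$ and color $i$ is wild, then $H_i(z(b))>H(z(b))$. At most $k$ colors have this property. So the cell has at most $k(n_b/g+1)\le\zeta n_b+k$ wild items. □

**Lemma 8** *Let $A$ be a set of $n$ items over a box $\Omega$. In $O(n+r|\Omega|)$ time one can find $W\subseteq A$ with $|W|\le n/2+O(r|\Omega|)$, and make $O(r|\Omega|)$ distinct offers of items of $A\setminus W$, with the following guarantee. If $z\in Z(\Omega)$, $F$ is a fault set, and $p\notin W$ maximizes $\phi_p(z)$ over $A\setminus F$, then some item $q\notin F$ offered to $z$ has $\phi_q(z)\ge\phi_p(z)-1$.*

**Proof:** Let $J=\lceil\log_2(3\ell)\rceil$ and $\zeta=1/(2J+2)$. Apply Lemma 7 with $s=1$, and call the resulting patches *primary*. Then perform $J$ more rounds. In each round apply Lemma 7 inside every current patch, with $t$ equal to the integer part of its size, so that $s\le2$. Finally apply Lemma 3 to the patches of the last round. Let $W$ collect the wild items of all rounds.

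Consider a primary patch $(X,U)$ of size $N$. By (c), its descendants after $j\le J$ rounds have sizes $N'=O(N^{2^{-j}})$ and satisfy
$$\sum(N')^\ell=O(N^\ell),\qquad\sum|U'|=O(|U|).$$
After the last round, therefore, $\sum(N')^{4\ell}=O(N^{\ell+3\ell/2^J})=O(N^{\ell+1})$. Over the primary patches, both $\sum N^{\ell+1}$ and $\sum|U|$ are $O(|\Omega|)$. This proves the bounds on the time and on the number of offers. Each of the $J+1$ rounds adds at most $\zeta n+O(r|\Omega|)$ items to $W$.

An item outside $W$ ends in exactly one patch, so the offers are distinct. Let $p$, $z$ and $F$ be as in the statement. In every round, $p$ is best for $z$ among the items of its patch outside $F$. By Lemma 7 and induction on the round, $z$ is a slope of that patch. Lemma 3 then provides $q$. □

**Algorithm for Fat Streams.** The case $\tau=1$ of the next theorem treats a stream in a cube. Smaller values of $\tau$ will be used for old substreams.

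**Theorem 3** *Let $N$ be a positive integer, $0<\tau\le1$, and $\sigma=r(\tau N^\ell+N^{\ell-1/2})$. There is a summary for points of $[-\tau^4,\tau^4]\times[-1,1]^{\ell}$ that accepts a batch of $n$ points in $O(n+\sigma)$ time and uses $O(\sigma)$ space between batches. It stores a subset $Q$ of the inserted set $P$ such that, for all $u\in\mathbb R^d$ and all fault sets $F$,*
$$\operatorname{top}(Q\setminus F,u)\ge\operatorname{top}(P\setminus F,u)-O(\|u\|_\infty/N^2).$$

**Proof:** Let $\Omega$ be the box with $N_1=\lceil\max(\tau N,\sqrt N)\rceil$ and $N_i=N$ for $i>1$. Then $r|\Omega|=O(\sigma)$.

We first summarize items over $\Omega$, lifted at scale $1$. Keep a waiting set $W$, and for every $z\in Z(2\Omega)$ a list of the $r$ best lifted items ever offered to $z$. A new batch is added to $W$. While $|W|$ exceeds a sufficiently large constant times $r|\Omega|$, do the following: apply Lemma 8 to the lift of $W$ on $2\Omega$, update the lists by selection, and replace $W$ by the set returned. Each iteration takes $O(|W|)$ time and removes at least a quarter of $W$, so the time and space bounds hold. An offered item has left $W$, so no list receives an item twice.

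Fix $z$ and $F$. The best lifted item for $z$ outside $F$ is either still waiting or was removed by one call of Lemma 8. In the second case an item outside $F$, worse by at most $1$, was offered to $z$. The list then always retains an item outside $F$ that is at least as good as the offered one. Thus errors do not accumulate.

Now let $v\in\Omega$ be a real slope and $p\notin F$ an inserted item. Take $z$ nearest to $v+x_p$. By Lemma 2, some stored $q\notin F$ satisfies
$$\phi_q(v)\ge\phi_p(v)-1-\ell/8.\tag{6}$$

We run $2d$ such summaries and let $Q$ be the union of what they store. Scale $u\ne0$ so that $\max(\tau^2|u_1|,|u_2|,\dots,|u_d|)=1$. Then $\|u\|_\infty\ge1$. There is one summary for each coordinate that may attain this maximum and each sign.

- If $u_i=\pm1$ with $i\ge2$, let a bar denote deletion of coordinates $1$ and $i$. Use $x_p=N(\tau^{-3}p_1,\bar p)$, $y_p=\mp N^2p_i$ and $v=N(\tau^3u_1,\bar u)$. Then $\phi_p(v)=N^2\langle p,u\rangle$.
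- If $u_1=\pm\tau^{-2}$, use $x_p=\tau N(p_2,\dots,p_d)$, $y_p=\mp N^2p_1$ and $v=\tau N(u_2,\dots,u_d)$. Then $\phi_p(v)=\tau^2N^2\langle p,u\rangle$ and $\|u\|_\infty=\tau^{-2}$.

In both cases $x_p$ and $v$ lie in $\Omega$, and (6) gives the claim. □

## 5 The Main Algorithm

We now handle arbitrary streams, given for the moment in batches. The algorithm is recursive in the dimension. In dimension one it keeps the $r$ largest and the $r$ smallest points. For $d\ge2$, put
$$N=\lceil1/\sqrt\varepsilon\,\rceil,\qquad b=\lceil\log_2(1/\varepsilon)\rceil,\qquad\lambda=2d,\qquad\kappa=d\,2^{d+1}r.$$

**The Frame.** The frame in [16] is spanned by input points. Any input point may be a fault, so we use deep points instead. The origin is placed at a deep point once $2^dr$ points have arrived.

Each *level* $j=1,\dots,d$ has a *pivot* $\pi_j$, initially the origin. Let $\rho_j$ be the orthogonal projection onto $\operatorname{span}(\pi_1,\dots,\pi_{j-1})^\perp$, and let $\nu_j=\rho_j(\pi_j)$. A point $p$ *respects* level $j$ if $\|\rho_j(p)\|\le\lambda\|\nu_j\|$. It *fails at* level $j$ if $j$ is the first level that it does not respect. Its *frame coordinates* are
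$$c_j(p)=\frac{\langle p,\nu_j\rangle}{\lambda\|\nu_j\|^2},\qquad\text{with }c_j(p)=0\text{ if }\nu_j=0.$$
If $p$ respects all levels, then
$$p=\lambda\sum_jc_j(p)\,\nu_j\qquad\text{and}\qquad|c_j(p)|\le1.\tag{7}$$
Indeed, either the $\nu_j$ form an orthogonal basis, or $\rho_j(p)=0$ for the first $j$ with $\nu_j=0$.

The procedure $\mathrm{Pivot}_j(B)$ returns the origin if $|B|<\kappa$. Otherwise it selects the $\kappa$ points of $B$ with largest $\|\rho_j(p)\|$. Let $R$ be the smallest of these $\kappa$ norms. For each selected point, some signed Cartesian coordinate of $\rho_j(p)$ is at least $R/d$. So $2^dr$ of the points share such a signed coordinate, and the procedure returns their deep point from Lemma 1.

This takes $O(|B|+r)$ time and ensures $\|\nu_j\|\ge R/d$. In either case, fewer than $\kappa$ points of $B$ do not respect level $j$ under the new pivot.

**The Containers.** Stored points are kept in four kinds of container.

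- The *pool* $E$ holds points that have not yet been summarized.
- The *leaf* is a summary from Theorem 3, with parameters $N$ and $\tau=1$, in the current frame coordinates.
- Each level has a list of *sealed sets*, each with an integer *age*.
- Each level $j$ has an *archive*, which is an instance of the algorithm in dimension $d-1$ with the same $\varepsilon$ and $k$. Every archived point keeps a pointer to its original.

```
Add(A):
 1: E ← E ∪ A
 2: if the origin is not yet fixed then
 3:     if |E| < 2^d·r then return, else fix the origin by Lemma 1
 4: if at least κ points of E fail at the same level then
 5:     j ← the smallest such level
 6:     move all points stored in the leaf and in levels j+1,…,d into
          a new sealed set of level j and age 0; reset those containers
 7:     B ← E ∪ (all sealed sets of level j)
 8:     for i = j,…,d do
 9:         π_i ← Pivot_i({p ∈ B : p respects levels 1,…,i−1})
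10:     if the archive of level j is nonempty then reflect M_j
11:     for each sealed set S of level j do
12:         increase the age of S by one, and compress S
13:         if the age of S is b then move S into the archive of level j
14: move the points of E that respect all levels into the leaf
```
**Figure 1.** Adding a batch of points.

To *compress* a sealed set of level $j$ and age $a$, we keep all its points that fail at some level. We pass the frame coordinates of the others to a new summary from Theorem 3, with parameters $aN$ and $\tau=2^{-a/4}$ and with the $j$th coordinate as the thin one. Of these points we keep those that the summary stores.

An archive uses a $d\times(d-1)$ matrix $M_j$ whose columns are an orthonormal basis of $\nu_j^\perp$. The matrix is chosen when the archive receives its first points. A point $q$ is inserted as $q'=M_j^\top q$, and a sealed set is inserted as one batch.

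Suppose that $\nu_j$ changes from $\nu$ to $\nu'$ while the archive is nonempty. Choose the sign in $e=\nu/\|\nu\|\pm\nu'/\|\nu'\|$ so that $\|e\|\ge1$. Line 10 multiplies $M_j$ on the left by the reflection
$$x\mapsto x-2\langle x,e\rangle e/\|e\|^2,$$
which maps $\nu^\perp$ onto $(\nu')^\perp$. These reflections replace the projections of [9, 16] and need no assumption on the angle between $\nu$ and $\nu'$.

## 6 Analysis

We say that level $j$ *advances* when it is chosen in line 5. Deeper levels are then reset. Between two resets of level $j$, the projection $\rho_j$ does not change.

**Lemma 9** *When level $j$ advances, the new $\nu_j$ is more than twice as long as the old one, and in particular is nonzero. In line 12, every point of a sealed set of new age $a$ satisfies $\|\rho_j(p)\|\le\lambda2^{-a}\|\nu_j\|$, and fewer than $d\kappa$ of its points fail at some level. After each batch, $|E|<d\kappa$.*

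**Proof:** The input of $\mathrm{Pivot}_j$ contains $\kappa$ points that fail at level $j$. So $R$ exceeds $\lambda=2d$ times the old length, while the new length is at least $R/d$.

Every point sealed in line 6 entered the leaf after the pivots of levels $1,\dots,j$ were last chosen. So it respects these levels under the old pivots. When its set reaches age $a$, level $j$ has advanced $a$ times and the levels before $j$ are unchanged. This gives the bound on $\|\rho_j(p)\|$.

After lines 8–9, fewer than $\kappa$ points of $B$ fail at each level $i\ge j$. At each level $i<j$, no point of these sealed sets fails, and fewer than $\kappa$ points of $E$ do. If no level advances, the bound on $E$ follows from line 3 or line 4. □

In particular, $|c_j(p)|\le2^{-a}=\tau^4$ in a compression, as Theorem 3 requires.

Let $P$ be the set of all points received so far. Fix a fault set $F$ with $P\setminus F\ne\emptyset$ and a direction $u$, and put $\omega=w(P\setminus F,u)$.

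**Lemma 10** *Every vector $\nu_j$ used so far satisfies $|\langle\nu_j,u\rangle|=O(\omega)$.*

**Proof:** The origin and all pivots are deep, so they lie in $\operatorname{conv}(P\setminus F)$. Hence $|\langle\pi_j,u\rangle|\le\omega$. The points that respect levels $1,\dots,j-1$ form a convex set containing the origin, so $\pi_j$ respects these levels. Therefore $\nu_j=\pi_j-\lambda\sum_{i<j}c_i(\pi_j)\nu_i$ with $|c_i(\pi_j)|\le1$. By induction, $|\langle\nu_j,u\rangle|\le(1+\lambda)^{j-1}\omega$. □

**Lemma 11** *Suppose that $q$ was inserted into the archive of level $j$ as $q'$. Until that archive is reset, the current matrix satisfies $|\langle q-M_jq',u\rangle|=O(\varepsilon\omega)$.*

**Proof:** Let $\nu^{(0)},\nu^{(1)},\dots$ be the values of $\nu_j$ from the insertion onward, and let $\varrho=\|\rho_j(q)\|$. By Lemma 9, $\varrho\le\lambda\varepsilon\|\nu^{(0)}\|$ and $\|\nu^{(t)}\|\ge2^t\|\nu^{(0)}\|$.

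Initially $M_jq'$ is the orthogonal projection of $q$ onto $(\nu^{(0)})^\perp$. It differs from $q$ by $\alpha\nu^{(0)}$ with $|\alpha|\le\lambda\varepsilon$, which contributes $O(\varepsilon\omega)$ by Lemma 10. It also satisfies $\|\rho_j(M_jq')\|\le\varrho$.

The normal $e$ of every later reflection lies in the range of $\rho_j$, so the reflection preserves $\|\rho_j(\cdot)\|$. The reflection from $\nu^{(t)}$ to $\nu^{(t+1)}$ therefore moves $M_jq'$ by $\alpha e$ with $|\alpha|\le2\varrho$. By Lemma 10, $|\langle e,u\rangle|=O(\omega/\|\nu^{(t)}\|)$. So this step contributes $O(2^{-t}\varepsilon\omega)$, and the contributions sum to $O(\varepsilon\omega)$. □

**Theorem 4** *The algorithm processes a batch of $n$ points in $O(n+rm)$ time and uses $O(rm)$ space between batches. The set $Q$ of stored points satisfies*
$$\operatorname{top}(Q\setminus F,u)\ge\operatorname{top}(P\setminus F,u)-O(\varepsilon)\,w(P\setminus F,u)\tag{8}$$
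*for every direction $u$ and every fault set $F$ with $P\setminus F\neq\emptyset$.*

**Proof:** We use induction on the dimension, the one-dimensional case being immediate. The *life* of a leaf, sealed set or archive ends when its contents are moved elsewhere, or at the present time. We claim that if $p\notin F$ ever entered such a container, then at the end of its life the container stores some $q\notin F$ with
$$\langle q,u\rangle\ge\langle p,u\rangle-O(\varepsilon\omega).$$

*Leaf.* The frame is fixed during the life of a leaf. By (7), $\langle p,u\rangle=\langle c(p),u'\rangle$, where $u'_j=\lambda\langle\nu_j,u\rangle$. Lemma 10 gives $\|u'\|_\infty=O(\omega)$, so Theorem 3 proves the claim.

*Sealed set.* By the same argument, the compression at age $a$ loses $O(\omega/(aN)^2)=O(\varepsilon\omega/a^2)$. There is one compression for each age, and $\sum1/a^2$ converges.

*Archive.* Let $v=M_j^\top u$ for the final matrix $M_j$. By Lemma 11, $|\langle q',v\rangle-\langle q,u\rangle|=O(\varepsilon\omega)$ for every inserted $q$. So the inserted points outside $F$ have width $O(\omega)$ along $v$, and the claim follows from (8) in dimension $d-1$.

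The pool discards nothing and feeds only the leaf. From there, points move only forward in the following order: leaf, sealed set of level $d$, archive of level $d$, sealed set of level $d-1$, and so on up to the archive of level $1$. Starting from any point of $P\setminus F$, we reach a currently stored point outside $F$ after at most $2d+1$ applications of the claim. This proves (8).

**Space Complexity.** The pool uses $O(r)$ space, the leaf $O(rm)$, and each of the $d$ archives $O(r/\varepsilon^{(d-2)/2})$. The sealed sets of one level have distinct ages between $1$ and $b$. By Theorem 3 and Lemma 9, their total size is at most a constant times
$$r\sum_{a=1}^b\Bigl(2^{-a/4}(aN)^\ell+(aN)^{\ell-1/2}+1\Bigr)=O\bigl(rN^\ell+r\,b^{\ell+1}N^{\ell-1/2}\bigr)=O(rm),\tag{9}$$
since $b=O(\log N)$.

**Update Time.** At most one level advances in a batch. Sealing and choosing the pivots take $O(n+rm)$ time. The compressions have total input size $O(rm)$, and their additive terms are bounded by (9). At most one batch, of size $O(rm)$, goes to an archive, which costs $O(rm)$ by induction. Line 14 takes $O(n+rm)$ time by Theorem 3. □

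## 7 Worst-Case Update Time

Theorem 4 bounds the cost of every single batch. The standard device of rebuilding in the background therefore gives our main result.

**Theorem 5** *Fix $d\ge2$. Given $0<\varepsilon\le1/2$ and an integer $k\ge0$, a $k$-tolerant ε-kernel of an insertion-only stream in $\mathbb R^d$ can be maintained deterministically, on a real RAM with square roots and floor, using $O((k+1)/\varepsilon^{(d-1)/2})$ space and $O(1)$ worst-case time per point. The constants depend only on $d$.*

**Proof:** Collect the points in a buffer of size $rN^\ell=\Theta(rm)$. When it fills, freeze it and start a second buffer. During the next $rN^\ell$ arrivals, run Add on the frozen buffer, reclaim unused records, and copy the stored points to a fresh output array. This work takes $O(rm)$ time, and hence $O(rm)$ working space. A constant number of steps per arrival completes it before the second buffer fills. The new output array then replaces the old one and the frozen buffer. Containers are initialized as part of this background work.

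At any time, the kernel is the union of the last completed output array and the buffers. The array satisfies (8) for a prefix of the stream, and all later points are in the buffers. Since widths only grow, the union satisfies (8) for the whole stream. Adding (8) for $u$ and $-u$ shows that it is a $k$-tolerant $O(\varepsilon)$-kernel. Dividing $\varepsilon$ by a suitable constant at the start completes the proof. □

**Remark.** The space bound is optimal for algorithms that store the kernel, by the usual example (compare [11]). Take $\Theta(m)$ locations on the unit sphere at mutual distance at least $3\sqrt\varepsilon$, and put $k+1$ points at each. Suppose that $Q$ omits a point at location $u$, and let $F$ consist of the other $k$ points there. Then $\operatorname{top}(Q\setminus F,u)\le1-4.5\varepsilon$, whereas $\operatorname{top}(P\setminus F,u)=1$ and $w(P\setminus F,u)\le2$. So a $k$-tolerant ε-kernel must contain every point.

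## 8 Applications

Let $\mu$ be a measure that is monotone under inclusion and that an ε-kernel preserves within a factor $1-O(\varepsilon)$. Diameter, width, smallest enclosing cylinder radius and minimum bounding box volume are examples [1]. Define its version with outliers by $\mu_k(P)=\min_{|F|\le k}\mu(P\setminus F)$, for $|P|>k$. If $Q$ is a $k$-tolerant ε-kernel, comparing the two minima term by term gives
$$(1-O(\varepsilon))\,\mu_k(P)\le\mu_k(Q)\le\mu_k(P).$$
Theorem 5 thus maintains a coreset for all these problems in constant time per point. Solving the problem on the coreset is a separate cost.

Our kernels are also robust in the sense of [2, 11]. Let $w_{i,j}(P,u)$ be the width along $u$ after the $i$ highest and the $j$ lowest points are dropped. A *$(k,\varepsilon)$-kernel* preserves $w_{i,j}$ within a factor $1-\varepsilon$ for all $u$ and all $i,j\le k$. Here we assume $|P|>2k$.

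**Corollary 1** *In the setting of Theorem 5, a $(k,\varepsilon)$-kernel can be maintained with $O((k+1)/\varepsilon^{(d-1)/2})$ space and $O(1)$ worst-case update time. In particular, one of this size can be computed for $n$ given points in $O(n)$ time.*

**Proof:** Maintain a $2k$-tolerant ε-kernel $Q$. Given $u$, $i$ and $j$, let $F$ consist of the $i$ highest and the $j$ lowest points of $Q$. By tolerance, $Q\setminus F$ is nonempty. So at most $i$ points of $P$ lie strictly above all of $P\setminus F$, and at most $j$ lie strictly below. Hence
$$w_{i,j}(Q,u)=w(Q\setminus F,u)\ge(1-\varepsilon)\,w(P\setminus F,u)\ge(1-\varepsilon)\,w_{i,j}(P,u).\qquad□$$

For comparison, the static construction in [2] takes $O(n+k^2/\varepsilon^{d-1})$ time.

## 9 Conclusions

In every fixed dimension, ε-kernels of insertion-only streams can be maintained with optimal space and constant worst-case update time, even when any $k$ points may later be discarded. Our time bound uses the floor function, and the hidden constants grow rapidly with $d$. It would be interesting to know whether the space can be made $2^{O(d)}(k+1)/\varepsilon^{(d-1)/2}$ when the dimension is part of the input.
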